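# Nested inertial method for relatively smooth convex problems in Banach spaces: a positive symmetry coefficient gives acceleration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study variational inequalities in a reflexive Banach space whose operator is the gradient of a convex function that is smooth relative to a Legendre kernel. After $N$ steps, the Bregman gradient projection method has objective error $O(1/N)$. We prove that inertia improves this order whenever the Bregman distance satisfies $D(x,y)\ge\alpha D(y,x)$ for some $\alpha>0$. The dual inertial step with the constant weight $\alpha/11$, applied on every dyadic time scale, gives the error $O(N^{-1-\alpha/16})$. The gain in the exponent is optimal up to a numerical factor: for each $\alpha\in(0,1]$ there is such a kernel for which no first-order method has an exponent above $1+2\alpha$. The upper bound covers the power kernels of all $L_p$ spaces with $1<p<\infty$ and all polynomial kernels. A restarted version, with a larger constant, needs only local symmetry.

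*2020 Mathematics Subject Classification.* 47J25, 65K15, 90C25, 90C60.

*Key words and phrases.* Inertial method, Bregman distance, symmetry coefficient, relative smoothness, variational inequality, oracle complexity.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. The variational inequality problem for an operator $A$ asks for a point $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

For Lipschitz monotone operators, first-order methods cannot reduce the gap faster than $1/N$ in the worst case, even in Hilbert space [17]. We therefore look for acceleration in the potential case $A=\nabla f$ with $f$ convex. Then (1.1) is the problem

$$\min_{x\in E}\ F(x):=f(x)+\psi(x),\tag{1.2}$$

where $\psi$ is the indicator function of $C$. We allow any proper, lower semicontinuous, convex $\psi$.

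Outside Hilbert space, the squared norm is replaced by the Bregman distance of a convex kernel $h$,

$$D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

The usual choice is $h=\frac1p\|\cdot\|^p$, whose gradient is the duality mapping $J_p$. The gradient projection step becomes

$$Ty=\operatorname*{argmin}_{w\in E}\ \{\langle\nabla f(y),w\rangle+\psi(w)+LD(w,y)\}.\tag{1.3}$$

The natural hypothesis for this step is *relative smoothness*:

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+LD(x,y).\tag{1.4}$$

Under (1.4), the iterates of $T$ from $z^0$ have error at most $LD(x^*,z^0)/N$, where $x^*$ is a solution. See Birnbaum, Devanur and Xiao [5], Bauschke, Bolte and Teboulle [3], and Lu, Freund and Nesterov [11].

Inertial terms go back to Polyak [18]. In Hilbert space they improve the order $1/N$ to $1/N^2$, as Nesterov showed [15]. In $p$-uniformly convex and uniformly smooth spaces, Maluleka, Ugwunnadi, Aphane, Abass and Khan [12] combine a projection step with the dual inertial step

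$$J_py_n=J_px_n+\theta_n(J_px_n-J_px_{n-1}),\tag{1.5}$$

in order to speed up a Halpern projection and contraction method. Their weights force the inertial term to tend to zero, and they give no rate. They also ask for inertia that does not require the distance between consecutive iterates.

**Question 1.** Can the step (1.5), with a weight fixed in advance, provably improve the order of convergence outside Hilbert space?

Some condition on the kernel is needed. Dragomir, Taylor, d'Aspremont and Bolte [6] proved that methods built from $\nabla f$, $\nabla h$, $\nabla h^*$ and linear combinations cannot beat $1/N$ uniformly over all kernels.

Two sufficient conditions are well known. The first is the triangle scaling inequality of Hanzely, Richtárik and Xiao [9],

$$D\big((1-t)x+tz,\ (1-t)x+t\tilde z\big)\le t^{\nu}D(z,\tilde z),\qquad 0\le t\le1,\tag{1.6}$$

which gives the order $N^{-\nu}$. It fails for $|x|^p$ on the real line when $p\ne2$, even with a constant factor on the right.

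The second is Hölder continuity of $\nabla f$ in a uniformly convex norm, as in Nemirovskii and Nesterov [13]. In $L_p$ with $1<p\le2$, condition (1.4) implies such continuity, and one obtains the order $N^{1-3p/2}$. This is no better than $1/N$ when $p\le4/3$.

Bauschke, Bolte and Teboulle [3] introduced the *symmetry coefficient* $\inf_{x\ne y}D(x,y)/D(y,x)$. They used it to lengthen the step by a factor of at most two.

**Question 2.** Does a positive symmetry coefficient alone allow an order better than $1/N$? If so, by how much?

We answer both questions for problem (1.2) under (1.4). Suppose that the symmetry coefficient is at least $\alpha>0$.

- The step (1.5) with weight $\alpha/11$, nested over dyadic time scales, gives error at most $LD(x^*,z^0)N^{-1-\alpha/16}$ at $N=2^k$ (Theorem 1.3). No modulus of convexity or smoothness is used.
- The best exponent $\rho^*(\alpha)$ that first-order methods can guarantee for all such kernels satisfies (Theorem 1.6)

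$$\max\Big\{1+\frac{\alpha}{16},\ 2\alpha\Big\}\le\rho^*(\alpha)\le\min\Big\{1+2\alpha,\ \frac{5+\alpha}{3}\Big\}.\tag{1.7}$$

Thus $\rho^*(\alpha)-1$ is comparable to $\alpha$, and $2-\rho^*(\alpha)$ is comparable to $1-\alpha$. We also treat locally symmetric kernels (Theorem 1.4) and strong convergence (Corollary 1.2).

The idea of joining two copies of a convergence estimate recursively comes from the Euclidean stepsize schedules of Altschuler and Parrilo [1]; see also [7, 19]. Those proofs rely on quadratic identities. Here they are replaced by the one-dimensional inequality of Lemma 1.5 and the invariant of Lemma 1.6.

We now collect the definitions and auxiliary facts that we need.

**Definition 1.1.** A proper, lower semicontinuous, convex function $h$ on $E$ is a *kernel* if the sets $U=\operatorname{dom}\partial h$ and $U^*=\operatorname{dom}\partial h^*$ are open and both subdifferentials are single-valued on them.

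These are the Legendre functions of [4]. The functions $h$ and $h^*$ are continuous and Gâteaux differentiable on $U$ and $U^*$, and $\nabla h:U\to U^*$ is a bijection with inverse $\nabla h^*$. For $w\in\operatorname{dom}h$ and $x,y\in U$,

$$D(w,y)=h(w)+h^*(\nabla h(y))-\langle\nabla h(y),w\rangle,\tag{1.8}$$

$$\langle\nabla h(x)-\nabla h(y),w-x\rangle=D(w,y)-D(w,x)-D(x,y).\tag{1.9}$$

**Definition 1.2.** Let $0<\alpha\le1$ and $0<r\le\infty$. A kernel is *$(\alpha,r)$-symmetric* if

$$\alpha D(y,x)\le D(x,y)\quad\text{for all }x,y\in U\text{ with }D(x,y)\le r.$$

When $r=\infty$, we call it *$\alpha$-symmetric*.

The Bregman distance of $h^*$ at the pair $(\nabla h(y),\nabla h(x))$ equals $D(x,y)$. Hence $h$ is $\alpha$-symmetric if and only if $h^*$ is.

**Lemma 1.1.** *Let $h$ be a kernel and $0<t_0<\infty$. Suppose that $x+te\in U$ for $0\le t<t_0$ and that $\frac{d}{dt}h(x+te)$ stays bounded as $t\uparrow t_0$. Then $x+t_0e\in U$. The same holds for $h^*$ and $U^*$.*

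*Proof.* The function $t\mapsto h(x+te)$ is convex and lower semicontinuous. It is finite at $t_0$, and the limit of its derivatives is a subgradient there. The line contains a point of continuity of $h$, so the chain rule for subdifferentials gives $\partial h(x+t_0e)\neq\emptyset$. □

**Lemma 1.2.** *Let $h$ be $\alpha$-symmetric. Then $U=E$ and $U^*=E^*$. Put $C_1=(1-2^{-\alpha})^{-1}$ and $C_2=C_1(1+2^{1+1/\alpha})$. For all $v,x,y,z,e\in E$ and $0\le t\le1$:*

(i) $t^{1+1/\alpha}D(x+e,x)\le D(x+te,x)\le t^{1+\alpha}D(x+e,x)$;

(ii) $D(v,y)\le C_1\big(D(v,z)+D(y,z)\big)$;

(iii) $D(y+te,y)\le C_2\,t^{1+\alpha}d^{\alpha}(d+b)^{1-\alpha}$, *where $d=D(z+e,z)$ and $b=D(y,z)$.*

*Proof.* Let $x\in U$ and $\varphi(t)=D(x+te,x)$. As long as $x+te\in U$, we have $t\varphi'(t)=\varphi(t)+D(x,x+te)$. Hence

$$(1+\alpha)\varphi(t)\le t\varphi'(t)\le(1+1/\alpha)\varphi(t).$$

So $\varphi(t)/t^{1+\alpha}$ is nondecreasing and $\varphi(t)/t^{1+1/\alpha}$ is nonincreasing for $t>0$. In particular, $\varphi'$ cannot blow up at a finite time. Lemma 1.1 gives $U=E$, and likewise $U^*=E^*$. The monotonicity also proves (i).

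For (ii), let $m=(v+y)/2$. By (i),

$$(1-2^{-\alpha})D(v,y)\le D(v,y)-2D(m,y)=D(v,z)+D(y,z)-2D(m,z).$$

For (iii), assume $e\ne0$ and put $\Lambda=((d+b)/d)^{\alpha/(1+\alpha)}\ge1$. By (i), $D(z+\Lambda e,z)\le d+b$. The point $y+\Lambda e$ is the midpoint of $z+2(y-z)$ and $z+2\Lambda e$. Convexity and (i) therefore give

$$D(y+\Lambda e,z)\le2^{1+1/\alpha}(d+b).$$

By (ii), $D(y+\Lambda e,y)\le C_2(d+b)$. Now apply (i) with the factor $t/\Lambda$. □

The approximate symmetry of power functions is known; see Kindermann [10] and Nilsson and Giselsson [16]. We need an explicit constant.

**Lemma 1.3.** *Let $1<p<\infty$ and $\gamma=\min\{p-1,\,1/(p-1)\}$. The kernel $\frac1p\|\cdot\|_p^p$ on any space $L_p$ is $\alpha$-symmetric with $\alpha=\gamma/(2-\gamma^2)$.*

*Proof.* By integration it suffices to treat the real line. By conjugation we may assume $p=1+\gamma$. By homogeneity, evenness and continuity, it is enough to show $D(b,1)\ge\alpha D(1,b)$ for all real $b$.

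For $b\ge0$, the weighted arithmetic-geometric mean inequality gives

$$D(b,1)-\gamma D(1,b)=(1-\gamma)b^{1+\gamma}+\gamma b^\gamma-b\ge0,$$

and $\alpha\le\gamma$. For $b=-c<0$, we use $c^\gamma\le\gamma c+1-\gamma$ and obtain

$$D(b,1)-\alpha D(1,b)=\frac{(1-\alpha\gamma)c^{1+\gamma}+\gamma-\alpha}{1+\gamma}+c-\alpha c^\gamma\ge\frac{\gamma-\alpha}{1+\gamma}-\alpha(1-\gamma)=0.\qquad\square$$

We work under the following conditions.

**Assumption 1.1.**

(C1) *$E$ is a real reflexive Banach space and $h$ is a kernel on $E$.*

(C2) *The functions $f$ and $\psi$ are proper, lower semicontinuous and convex, and $U\cap\operatorname{dom}\psi\ne\emptyset$. The function $f$ is finite and Gâteaux differentiable on $U$, and (1.4) holds there with some $L>0$.*

(C3) *For each $y\in U$, the minimum in (1.3) is attained at a point $Ty\in U$.*

Condition (C3) is automatic when $h$ is $\alpha$-symmetric. Indeed, $U=E$ and $h^*$ is then continuous on $E^*$, so every linear perturbation of $h$ is coercive, while $\psi$ has a continuous affine minorant.

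Throughout, $w$ denotes a point of $\operatorname{dom}h\cap\operatorname{dom}F$.

**Algorithm 1.2.**

**Initialization:** *Choose $z^0\in U$ and $\theta>0$.*

**Iterative Steps:** *A block of level $k$ starts at a point $z$ and returns a pair $M_k(z)$, defined as follows.*

**Step 1.** *At level zero, set $M_0(z)=(Tz,Tz)$.*

**Step 2.** *At level $k+1$, compute two consecutive blocks of level $k$:*

$$(x',z')=M_k(z),\qquad(x'',z'')=M_k(z').$$

**Step 3.** *Take the inertial step*

$$z^+=\nabla h^*\big(\nabla h(z'')+\theta(\nabla h(z'')-\nabla h(z'))\big),\tag{1.10}$$

*and set $M_{k+1}(z)=(x'',z^+)$.*

The computation of $M_k(z^0)$ is the first half of the computation of $M_{k+1}(z^0)$. So the algorithm defines a single infinite *run* from $z^0$. We write $x_n$ for the result of the $n$-th evaluation of $T$.

The first component of $M_k(z^0)$ is $x_{2^k}$. This block uses $2^k$ evaluations of $T$ and $2^k-1$ inertial steps, and it stores $O(k)$ vectors. We put

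$$\rho=\log_2(2+\theta),\qquad A_k=(2+\theta)^k/L .$$

The first estimate is standard [3, 11].

**Lemma 1.4.** *For $y\in U$, we have $F(Ty)-F(w)\le L\big(D(w,y)-D(w,Ty)\big)$.*

*Proof.* Let $x=Ty$. The optimality condition in (1.3) and identity (1.9) give

$$\langle\nabla f(y),x-w\rangle+\psi(x)-\psi(w)\le L\big(D(w,y)-D(w,x)-D(x,y)\big).\tag{1.11}$$

Add (1.4) and the inequality $f(y)+\langle\nabla f(y),w-y\rangle\le f(w)$. □

Next we measure the cost of one inertial step. For $y_0,y_1\in U$, let

$$u_t=(1-t)\nabla h(y_0)+t\nabla h(y_1),$$

and let $y_t=\nabla h^*(u_t)$ whenever $u_t\in U^*$. This holds for $0\le t\le1$. Define

$$G(y_0,y_1)=h^*(u_{1+\theta})-(1+\theta)h^*(u_1)+\theta h^*(u_0).$$

By (1.8), $D(w,y_t)-h^*(u_t)$ is affine in $t$. So if $u_{1+\theta}\in U^*$, then for every $w$,

$$D(w,y_{1+\theta})=(1+\theta)D(w,y_1)-\theta D(w,y_0)+G(y_0,y_1).\tag{1.12}$$

The cost $G$ does not depend on $w$. We can therefore estimate it at a convenient point instead of at a solution.

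**Lemma 1.5.** *Let $h$ be $(\alpha,r)$-symmetric and $0<\theta\le\alpha/11$. Let $v,y_0,y_1\in U$ satisfy $D(v,y_0)+D(v,y_1)\le r/2$. Then $u_{1+\theta}\in U^*$ and*

$$3G(y_0,y_1)\le D(v,y_0)+D(v,y_1).$$

*Proof.* Put $\varphi(t)=D(y_{1/2},y_t)$. The functions $\varphi(t)$ and $D(v,y_t)$ differ by an affine function of $t$, and $\varphi(1/2)=0$. Hence

$$\varphi(0)+\varphi(1)=D(v,y_0)+D(v,y_1)-2D(v,y_{1/2})\le D(v,y_0)+D(v,y_1).\tag{1.13}$$

In particular, $\varphi(1)\le r/2$.

Let $[1,t_0)$ be the maximal interval on which $u_t\in U^*$ and $\varphi(t)<r$. On this interval,

$$(t-\tfrac12)\varphi'(t)=D(y_{1/2},y_t)+D(y_t,y_{1/2})\le(1+1/\alpha)\varphi(t).$$

Thus $\varphi(t)\le(2t-1)^{1+1/\alpha}\varphi(1)$. Since $(1+2\theta)^{1/\alpha}\le e^{2/11}<6/5$, we get

$$\varphi(t)\le\tfrac65(1+2\theta)\varphi(1)\le\tfrac32\varphi(1)\qquad(1\le t<t_0,\ \ t\le1+\theta).\tag{1.14}$$

Suppose that $t_0\le1+\theta$. Then $\varphi'$ is bounded on $[1,t_0)$, so $u_{t_0}\in U^*$ by Lemma 1.1. Also $\varphi(t_0)<r$ by (1.14). This contradicts maximality, and so $t_0>1+\theta$.

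Now (1.14) gives

$$G(y_0,y_1)=\varphi(1+\theta)-(1+\theta)\varphi(1)+\theta\varphi(0)\le\frac{1+7\theta}{5}\,\varphi(1)+\theta\varphi(0).$$

Both coefficients are at most $18/55<1/3$. The assertion follows from (1.13). □

Call the step (1.10) *admissible* if the argument of $\nabla h^*$ lies in $U^*$ and

$$3G(z',z'')\le D(x',z')+D(x',z'').\tag{1.15}$$

**Lemma 1.6.** *Let Assumption 1.1 hold. Suppose that every inertial step in the block $M_k(z)=(x,z^+)$ is admissible. Then, for every $w$,*

$$A_k\big(F(x)-F(w)\big)+2D(x,z^+)\le D(w,z)-D(w,z^+).\tag{1.16}$$

*Proof.* For $k=0$ we have $x=z^+$, and (1.16) is Lemma 1.4.

Assume the assertion at level $k$, and consider a block of level $k+1$. Apply (1.16) to its first half at $w$, to its second half at $w$, and to its second half at $x'$:

$$\begin{aligned}
A_k(F(x')-F(w))+2D(x',z')&\le D(w,z)-D(w,z'),\\
A_k(F(x'')-F(w))+2D(x'',z'')&\le D(w,z')-D(w,z''),\\
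A_k(F(x'')-F(x'))+2D(x'',z'')&\le D(x',z')-D(x',z'').
\end{aligned}$$

For $\lambda\ge0$, add these with the weights $1$, $1+\lambda$ and $1$. The value $F(x')$ cancels, and we obtain

$$\begin{aligned}
&(2+\lambda)A_k\big(F(x'')-F(w)\big)+D(x',z')+D(x',z'')+2(2+\lambda)D(x'',z'')\\
&\qquad\le D(w,z)+\lambda D(w,z')-(1+\lambda)D(w,z'').
\end{aligned}\tag{1.17}$$

Take $\lambda=\theta$ and write $G=G(z',z'')$. By (1.12), the right side equals $D(w,z)-D(w,z^+)+G$. Using (1.15), we get

$$A_{k+1}\big(F(x'')-F(w)\big)+2G+2(2+\theta)D(x'',z'')\le D(w,z)-D(w,z^+).$$

Finally, (1.12) at the point $x''$ gives $D(x'',z^+)\le(1+\theta)D(x'',z'')+G$. This proves (1.16) at level $k+1$. □

**Theorem 1.3.**

(a) *Let Assumption 1.1 hold, let $h$ be $\alpha$-symmetric, and take $\theta=\alpha/11$. Then $\rho\ge1+\alpha/16$. For every $N=2^k$ and every $w$, Algorithm 1.2 satisfies*

$$F(x_N)-F(w)\le\frac{L\,D(w,z^0)}{N^{\rho}}.\tag{1.18}$$

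(b) *Conversely, let $h$ be a kernel with $U^*=E^*$, and let $\theta>0$. Suppose that (1.18) holds with $N=2$, $L=1$ and $\psi=0$ for all $f\in E^*$, $z^0$ and $w$. Then $h$ is $\alpha$-symmetric for some $\alpha>0$ depending only on $\theta$.*

*Proof.* (a) By Lemma 1.5 with $r=\infty$, every inertial step is admissible. So (1.18) follows from Lemma 1.6. By concavity,

$$\rho-1=\log_2(1+\alpha/22)\ge\alpha\log_2(23/22)\ge\alpha/16.$$

(b) Fix $z\in U$ and $g\in E^*$. Put $y_t=\nabla h^*(\nabla h(z)-tg)$ and $\varphi(t)=D(z,y_t)$. Then $\varphi$ is convex, $\varphi(0)=\varphi'(0)=0$, and

$$\varphi'(t)=\langle g,z-y_t\rangle,\qquad D(y_t,z)=t\varphi'(t)-\varphi(t).$$

For $f=g$ and $z^0=z$ we have $x_2=y_2$. Inequality (1.18) at $w=y_{2+\theta}$ then reads

$$\varphi(2+\theta)\le(2+\theta)\varphi'(2).$$

The left side is at least $\frac\theta2\varphi'(2+\frac\theta2)$. Rescaling $g$, we obtain

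$$\varphi'\big((1+\theta/4)t\big)\le\frac{2(2+\theta)}{\theta}\,\varphi'(t)\qquad(t>0).$$

By iteration, $\varphi'(1)\le K\varphi'(1/2)\le2K\varphi(1)$, where $K\ge1$ depends only on $\theta$. Hence $D(y_1,z)\le2KD(z,y_1)$. Every point of $U$ arises as $y_1$. □

We next weaken the symmetry assumption. Consider the following *restart rule*: when an inertial step is not admissible, skip it, end the current run, and begin a new run from its point $z''$. The evaluations of $T$ are numbered consecutively over all runs.

**Theorem 1.4.** *Let Assumption 1.1 hold, let $h$ be $(\alpha,r)$-symmetric with $r<\infty$, and take $\theta=\alpha/11$. Put $R=D(w,z^0)$. With the restart rule, for every $N\ge1$,*

$$\min_{n\le N}F(x_n)-F(w)\le\frac{3LR}{N}\,\min\Big\{1,\ \frac{1+2R/r}{N}\Big\}^{\rho-1}.$$

*Proof.* Denote the left side by $\varepsilon$ and assume $\varepsilon>0$. Stop immediately after the $N$-th evaluation. Let the runs contain $n_1,\dots,n_m$ evaluations.

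Consider a run with $n$ evaluations. It ends with a completed block of some length $2^k$. For the last run we take this block to be the final evaluation, so $k=0$. For any other run it is the second half of the block whose inertial step failed.

This final block is preceded by completed blocks whose lengths are the terms of the binary expansion of $n-2^k$, in decreasing order. Each block starts at the second component returned by its predecessor. Since $2^k$ divides $n$, the first block has length at least $n/2$.

By (1.16), each of these blocks decreases $D(w,\cdot)$. The first decreases it by at least $(n/2)^\rho\varepsilon/L$. Summing over the runs and using convexity, we get

$$\varepsilon\,m^{1-\rho}N^\rho\le\varepsilon\sum_{i=1}^m n_i^\rho\le2^\rho LR\le3LR.\tag{1.19}$$

At a failed inertial step, Lemma 1.5 gives $D(x',z')+D(x',z'')>r/2$. By (1.17) with $\lambda=0$, the last two blocks of that run decrease $D(w,\cdot)$ by more than $r/2$. Hence $m-1\le2R/r$. Also $m\le N$. Substituting these bounds in (1.19) completes the proof. □

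Let $S$ be the solution set of (1.2) and $F^*$ its optimal value. Theorem 1.3 has two consequences for the iterates themselves.

**Corollary 1.1.** *In Theorem 1.3(a), suppose that $F(x)-F^*\ge\mu D(x,x^*)$ for all $x$, where $x^*\in S$ and $0<\mu\le L$. Let $N$ be the least power of two with $N^\rho\ge2L/(\alpha\mu)$, and restart from $x_N$ after every $N$ evaluations. For $0<\varepsilon\le1/2$, this reduces $D(x^*,\cdot)$ by the factor $\varepsilon$ in*

$$O\big((L/(\alpha\mu))^{1/\rho}\log(1/\varepsilon)\big)$$

*evaluations of $T$.*

*Proof.* We have $\alpha\mu D(x^*,x_N)\le F(x_N)-F^*\le LN^{-\rho}D(x^*,z^0)$. So each cycle halves the distance. □

The second consequence concerns the setting of [12]. It combines constant inertia, the Halpern limit and the improved order.

**Corollary 1.2.** *In Theorem 1.3(a), let $E$ be uniformly convex and uniformly smooth, let $h=\frac1p\|\cdot\|^p$ with $p>1$, and assume $S\neq\emptyset$. Given $u\in E$, set $v_0=u$. Let $w_k$ be the first component of $M_k(v_k)$, and define*

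$$J_pv_{k+1}=\beta_kJ_pu+(1-\beta_k)J_pw_k,\qquad\beta_k=\frac1{k+2}.$$

*Then $w_k$ converges strongly to the Bregman projection $x^*$ of $u$ onto $S$. The point $w_k$ is obtained after fewer than $2^{k+1}$ evaluations of $T$, and*

$$F(w_k)-F^*\le LD(x^*,u)\,2^{-k\rho}.$$

*Proof.* Let $M_k(z)=(x,z^+)$. Then $D(x^*,z^+)\le D(x^*,z)$ by (1.16). By induction on $k$, also $D(x^*,x)\le D(x^*,z)$.

The function $V(g)=D(x^*,J_p^{-1}g)$ is convex by (1.8). It follows that

$$D(x^*,w_k)\le D(x^*,v_k)\le D(x^*,u).$$

This gives the rate and shows that both sequences are bounded. By the rate, all weak cluster points of $\{w_k\}$ lie in $S$.

Since $J_p^{-1}$ is uniformly continuous on bounded sets, $v_{k+1}-w_k\to0$. Moreover, $\langle J_pu-J_px^*,v-x^*\rangle\le0$ for all $v\in S$. Hence

$$\delta_k:=\langle J_pu-J_px^*,v_{k+1}-x^*\rangle\quad\text{satisfies}\quad\limsup_{k\to\infty}\delta_k\le0.$$

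As $\nabla V(J_pv_{k+1})=v_{k+1}-x^*$, convexity gives

$$D(x^*,v_{k+1})\le V\big(\beta_kJ_px^*+(1-\beta_k)J_pw_k\big)+\beta_k\delta_k\le(1-\beta_k)D(x^*,v_k)+\beta_k\delta_k.$$

Multiplying by $k+2$ and summing shows that $D(x^*,v_k)\to0$. Thus $D(x^*,w_k)\to0$, and uniform convexity gives $w_k\to x^*$. □

We turn to lower bounds. A *first-order method* knows $h$, $\psi$, $L$ and $z^0$. It learns about $f$ only through its values and gradients at adaptively chosen points, and its other computations are unrestricted.

The next construction smooths a maximum of affine functions, in the manner of Guzmán and Nemirovski [8]. The noise has a multiplicative part, which fits the smoothing to the Bregman distance.

**Theorem 1.5.** *Let $1<s\le2$, $E=\ell_s$, $h=\frac1s\|\cdot\|_s^s$, $\psi=0$, $z^0=0$ and $L=128/(s-1)$. For every deterministic first-order method with $N$ queries, there is a convex $f$ satisfying (1.4), with a minimizer $x^*\neq0$, such that the output $\hat x$ obeys*

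$$f(\hat x)-f(x^*)\ge\frac{s-1}{400}\cdot\frac{L\,D(x^*,0)}{(N+1)^s}.$$

*For a randomized method, the same holds with probability at least $1/2$.*

*Proof.* Put $m=N+1$. Let $\xi_1,\dots,\xi_m$ be uniform on $[1,2]$ and $\eta_1,\dots,\eta_m$ uniform on $[0,1/2]$, all independent. For distinct coordinates $j_1,\dots,j_m$, to be chosen later, define

$$a_0(x)=-3m,\qquad a_i(x)=-i+\eta_i-\xi_i\,x(j_i),\qquad f_n(x)=\mathbb E\max_{0\le i\le n}a_i(x).$$

Let $f=f_m$. At each $x$, ties have probability zero. So each $f_n$ is convex and differentiable, and its gradient is the expected gradient of the maximal piece.

**Claim 1.** *The function $f$ satisfies (1.4).*

Fix $x,e\in E$. Put $\sigma_i=|x(j_i)|$, $\epsilon_i=|e(j_i)|$ and $\epsilon_0=0$. Let $i$ and $i'$ be the random maximizing indices at $x$ and at $x+e$. Then

$$f(x+e)-f(x)-\langle\nabla f(x),e\rangle=\mathbb E\,Z,\qquad Z=a_{i'}(x+e)-a_i(x+e)\ge0.$$

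Suppose $Z>0$, and choose $l\in\{i,i'\}$ with the larger value of $\epsilon_l$. We have

$$Z+\big(a_i(x)-a_{i'}(x)\big)\le2\epsilon_i+2\epsilon_{i'}\le4\epsilon_l,$$

and both terms on the left are nonnegative. Hence $l\ge1$ and $Z\le4\epsilon_l$. Moreover, the event

$$B_l=\Big\{\big|a_l(x)-\max_{n\ne l}a_n(x)\big|\le4\epsilon_l\Big\}$$

occurs. Therefore $\mathbb E Z\le\sum_{l=1}^m4\epsilon_l\,\mathbb P(B_l)$.

Fix $l$ with $\epsilon_l>0$. The variable $a_l(x)$ is independent of the other pieces, and its density is at most $\min\{2,1/\sigma_l\}$. Thus

$$\mathbb P(B_l)\le\min\Big\{1,\ 16\epsilon_l,\ \frac{8\epsilon_l}{\sigma_l}\Big\}\le16\epsilon_l\min\Big\{1,\ \frac1{\sigma_l+\epsilon_l}\Big\}\le16\epsilon_l(\sigma_l+\epsilon_l)^{s-2}.$$

On the other hand, Taylor's formula in each coordinate gives

$$D(x+e,x)\ge\frac{s-1}2\sum_{l:\,\epsilon_l>0}\epsilon_l^2(\sigma_l+\epsilon_l)^{s-2}.$$

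Hence $\mathbb EZ\le LD(x+e,x)$.

**Claim 2.** *The coordinates can be chosen so that $f(\hat x)\ge-m-1/8$.*

Regard $\hat x$ as the $m$-th query, and denote the queries by $q_1,\dots,q_m$. After receiving $q_i$, choose a new coordinate $j_i$ such that

$$|q_n(j_i)|\le1/16\quad\text{for all }n\le i.\tag{1.20}$$

This is possible because the coordinates of a vector in $\ell_s$ tend to zero. Answer the query using $f_i$.

At $q_i$ we have $a_i\ge-i-1/8$, whereas $a_n\le-i-3/8$ for all $n>i$. So $f=f_i$ near $q_i$, and all answers agree with $f$. The case $i=m$ proves the claim.

For a randomized method, simulate it with the same rule for the answers. By dominated convergence, a nonrandom $j_i$ can be chosen so that (1.20) fails with probability at most $1/(2m)$. With probability at least $1/2$ it never fails, and the preceding argument applies.

To finish, let $x^*$ equal $3m$ at the coordinates $j_1,\dots,j_m$ and zero elsewhere. Then $f(x^*)=-3m=\min f$, and

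$$D(x^*,0)=\frac{m(3m)^s}{s}\le\frac92m^{1+s}.$$

Claim 2 gives $f(\hat x)-f(x^*)\ge15m/8$, which implies the stated bound. □

For $\alpha$ close to one, a classical scheme is faster than Algorithm 1.2. The scheme below is that of Auslender and Teboulle [2]. Its exponent is the Nemirovskii–Nesterov exponent [13] for the two powers in Lemma 1.2(i). We include the proof because those powers refer to $D$ and not to a norm.

**Proposition 1.1.** *Let Assumption 1.1 hold, let $h$ be $\alpha$-symmetric, and let $x^*\in S$. Put $c=\alpha/(16C_1C_2)$. For each $N\ge1$, there is a first-order method with $N$ queries whose error is at most $2c^{-1}LD(x^*,z^0)N^{-2\alpha}$.*

*Proof.* Set $W_k=cN^{\alpha-1}k^{1+\alpha}/L$ and $t_k=1-W_{k-1}/W_k\le2/k$. Starting from $\bar x_0=z_0=z^0$, define

$$\begin{aligned}
y_k&=(1-t_k)\bar x_{k-1}+t_kz_{k-1},\\
z_k&=\operatorname*{argmin}_w\ \{t_kW_k\ell_k(w)+D(w,z_{k-1})\},\\
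\bar x_k&=(1-t_k)\bar x_{k-1}+t_kz_k,
\end{aligned}$$

where $\ell_k(w)=f(y_k)+\langle\nabla f(y_k),w-y_k\rangle+\psi(w)\le F(w)$.

Let $R=D(x^*,z^0)$ and $d_k=D(z_k,z_{k-1})$. Put $\mathcal E_0=R$ and

$$\mathcal E_k=W_k\big(F(\bar x_k)-F^*\big)+D(x^*,z_k)\qquad(k\ge1).$$

By (1.4), convexity of $\ell_k$, and the argument used for (1.11),

$$\begin{aligned}
W_kF(\bar x_k)&\le W_{k-1}F(\bar x_{k-1})+t_kW_k\ell_k(z_k)+LW_kD(\bar x_k,y_k),\\
t_kW_k\ell_k(z_k)&\le t_kW_kF^*+D(x^*,z_{k-1})-D(x^*,z_k)-d_k.
\end{aligned}$$

The term containing $W_0=0$ is omitted when $k=1$. Hence

$$\mathcal E_k\le\mathcal E_{k-1}+LW_kD(\bar x_k,y_k)-d_k.$$

We show by induction that $\mathcal E_k\le(1+k/N)R$ for $k\le N$. Suppose this holds for all indices $i<k$. Then $D(x^*,z_i)\le2R$ and $D(z_i,x^*)\le2R/\alpha$. Since $y_k$ is a convex combination of these $z_i$, Lemma 1.2(ii) gives

$$b_k:=D(y_k,z_{k-1})\le4C_1R/\alpha.$$

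We have $\bar x_k-y_k=t_k(z_k-z_{k-1})$. So Lemma 1.2(iii) and the arithmetic-geometric mean inequality yield

$$LW_kD(\bar x_k,y_k)\le4cC_2\,d_k^\alpha\Big(\frac{d_k+b_k}N\Big)^{1-\alpha}\le4cC_2\Big(d_k+\frac{b_k}N\Big)\le d_k+\frac RN.$$

This completes the induction. Therefore $F(\bar x_N)-F^*\le2R/W_N$. □

Call $\nu$ an *attainable exponent* for a kernel $h$ if there is a constant $K$ with the following property. For each $N$, some deterministic first-order method with $N$ queries has error at most $KLD(x^*,z^0)N^{-\nu}$ on every solvable problem satisfying Assumption 1.1, for every solution $x^*$.

Let $\rho^*(\alpha)$ be the supremum of the exponents that are attainable for every $\alpha$-symmetric kernel on every reflexive space.

**Theorem 1.6.** *The bounds (1.7) hold for every $\alpha\in(0,1]$.*

*Proof.* Apply Theorem 1.3(a) at the largest power of two not exceeding $N$. Together with Proposition 1.1, this gives the left inequality.

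For the right inequality, choose $\gamma\in(0,1]$ with $\gamma/(2-\gamma^2)=\alpha$. Lemma 1.3 and Theorem 1.5, with $s=1+\gamma$, give $\rho^*(\alpha)\le1+\gamma$. Finally, $\gamma\le2\alpha$ and

$$1-\alpha=\frac{(1-\gamma)(2+\gamma)}{2-\gamma^2}\le3(1-\gamma).\qquad\square$$

## 2. NUMERICAL ILLUSTRATION

We evaluate the constants for several kernels. The values are worst-case guarantees; no computer experiments are reported. We use the fact that the inequality $D(x,y)\ge\alpha D(y,x)$ is preserved by sums, integrals and affine substitutions.

**Example 2.1.** Lemma 1.3 applies to $L_p$. Hence it also applies to the kernel

$$h(x)=\frac1p\int_\Omega\Big(|x|^p+\sum_i|\partial_ix|^p\Big)$$

on $W^{1,p}(\Omega)$. For $p=4/3$ it gives $\alpha=3/17$ and $\rho>1.011$.

In $\ell_p$ with $1<p\le2$, the supremum of the attainable exponents lies between $1+(p-1)/32$ and $p$. In particular, acceleration remains possible in the range $1<p\le4/3$ discussed in Section 1.

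**Example 2.2.** Let $h$ be a polynomial kernel of degree at most $2m$ on $\mathbb R^n$, and put $\varphi(t)=h(y+t(x-y))$. Then

$$D(x,y)=\int_0^1(1-t)\varphi''(t)\,dt,\qquad D(y,x)=\int_0^1t\,\varphi''(t)\,dt.\tag{2.1}$$

Gauss–Legendre quadrature with $m$ nodes is exact for both integrals and has positive weights. So $h$ is $\alpha$-symmetric with $\alpha=t_1/(1-t_1)$, where $t_1$ is the smallest node in $[0,1]$.

For quartic kernels, $\alpha=2-\sqrt3$ and $\rho>1.017$. These values depend on neither the dimension nor the coefficients.

**Example 2.3.** Let $h$ be a standard self-concordant kernel, such as $-\sum_i\log x_i$ or $-\log\det X$. With $\varphi$ as above and $\tau^2=\varphi''(0)$, self-concordance [14] gives

$$\frac{\tau^2}{(1+t\tau)^2}\le\varphi''(t),\qquad\text{and}\qquad\varphi''(t)\le\frac{\tau^2}{(1-t\tau)^2}\quad\text{when }t\tau<1.$$

By (2.1), $D(x,y)\ge\tau-\log(1+\tau)$. So $D(x,y)\le1/60$ implies $\tau<1/5$, and then $D(x,y)\ge\frac49D(y,x)$. Theorem 1.4 therefore applies with $\alpha=4/9$, $r=1/60$ and $\rho>1.028$. Both logarithmic kernels have global symmetry coefficient zero.

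**Example 2.4.** Suppose that a kernel satisfies (1.6) with $1<\nu\le2$. Take $\tilde z=x$ and differentiate at $t=1$. This shows that the kernel is $(\nu-1)$-symmetric.

Thus Theorem 1.3 covers every such kernel, although the exponent $\nu$ of [9] may be larger. Together with Lemma 1.2(i), this shows that $\alpha$-symmetry is exactly the special case $\tilde z=x$ of (1.6) with $\nu=1+\alpha$.

## 3. CONCLUSIONS

For convex, relatively smooth potential problems, a positive symmetry coefficient is enough to beat the order $1/N$. The improvement comes from the dual inertial step with one constant weight, repeated on all dyadic time scales. Over the class of $\alpha$-symmetric kernels, the gain in the exponent is best possible up to a numerical factor.

The guaranteed gains are numerically small, and particular kernels may admit faster methods. The results do not cover general pseudomonotone operators, nor do they assert that every uniformly convex norm yields a positive symmetry coefficient. The exact value of $\rho^*(\alpha)$ for $0<\alpha<1$ remains open.
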